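# Five complexity classes for Natural Deduction with the sub-formula property, in the presence of conjunction or detachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extending a theorem of Statman, Haeusler showed that a propositional logic given by general introduction and elimination rules with the sub-formula property is in PSPACE, and is PSPACE-complete when it has the rules of implication. We determine the exact complexity without assuming implication. Consider a finite system of such rules, without provisos and with the sub-formula property, that contains either conjunction or some form of detachment, such as modus ponens. We prove that its derivability problem is in P or is complete for one of NP, coNP, $\Sigma_2^p$ and PSPACE. A finite test on the rules decides the case, and all five cases occur. For systems with conjunction we classify Validity as well. If the rules are stable, in a sense that makes them determine their operators, neither conjunction nor detachment has to be assumed, and Validity is in P or PSPACE-complete. In particular, the purely equivalential fragment of Intuitionistic Logic is PSPACE-complete.

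## 1 Introduction

Statman [12] proved that Intuitionistic Propositional Logic and its implicational fragment are PSPACE-complete. Haeusler [6] carried the argument over to Natural Deduction systems whose rules follow general schemata derived from Prawitz [9]. His main theorem places Validity in PSPACE when the system has the sub-formula property, and makes it PSPACE-complete when the usual rules of implication are present. It leaves open what makes such a system hard, and what the complexity is when those rules are missing.

Some particular systems are understood. Primal logic keeps conjunction and modus ponens but introduces an implication only from its consequent. Gurevich and Neeman [5] decide it in linear time, and Beklemishev and Gurevich [2] show that it becomes coNP-complete when disjunction is added. Further subsystems of Intuitionistic Logic are studied in [10]. Schubert, Urzyczyn and Zdanowski [11] capture NP and coNP by restricting the shape of implicational formulas. On the classical side, analytic pure sequent calculi reduce to SAT [8], and consequence is classified for all finite sets of Boolean connectives [3]; see [4] for a recent survey.

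In this article we classify all finite systems of general rules, without provisos and with the sub-formula property, that contain conjunction or detachment (Theorem 1). Derivability is in P or complete for NP, coNP, $\Sigma_2^p$ or PSPACE, according to explicit conditions on the rules. Haeusler's theorem for proviso-free rules with implication falls under the first line of the classification. That line shows that any essential discharge in an introduction, together with any detachment in an elimination, gives PSPACE-hardness, even when they belong to different operators. It also contains systems with no detachment at all. Section 5 gives a dichotomy for stable rules, which covers the fragment whose only connective is $\leftrightarrow$. We have not found the complexity of that fragment in the literature.

The coherence condition and the non-deterministic Kripke semantics of Section 2 are due to Avron and Lahav [1]. We include short proofs for our rule format. Recording a truth assignment by accumulating assumptions is Statman's idea (see also [11]). The term $(F\leftrightarrow G)\leftrightarrow G$, used in Section 4, is familiar from the theory of equivalential algebras [7]. The modal rules with provisos and the many-valued rules discussed in [6] are outside our scope.

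## 2 Describing a system $\mathcal N$ by families of sets

Formulas are built from variables by finitely many operators and are written as strings. The length $|B|$ counts occurrences of variables and operators. For an $n$-ary operator $c$, let $[n]=\{1,\dots,n\}$. Given $\vec A=(A_1,\dots,A_n)$ and $X\subseteq[n]$, put $A_X=\{A_i:i\in X\}$. A *clause* is an expression $X\Rightarrow q$ with $X\subseteq[n]$ and *head* $q\in[n]$.

**Definition 1 (Systems).** A *system* $\mathcal N$ is a finite set of rules of two kinds.

- A $c$-introduction is a set $\rho$ of clauses. It concludes $c(\vec A)$ from one derivation of $A_q$ for each $X\Rightarrow q$ in $\rho$, discharging $A_X$ in that derivation.
- A $c$-elimination is a tuple $(Y;Z_1,\dots,Z_h)$ of subsets of $[n]$, with $h\ge0$. It concludes any formula $C$ from $c(\vec A)$, the minor premises $A_i$ ($i\in Y$), and $h$ derivations of $C$, discharging $A_{Z_j}$ in the $j$-th.

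Multiple and vacuous discharges are allowed, and there are no provisos. The system has the *sub-formula property* if, whenever $\Gamma\vdash B$, some derivation of $B$ from $\Gamma$ consists of sub-formulas of $\Gamma\cup\{B\}$.

This format includes the schemata of [6], and the sub-formula property defined there implies ours. **Derivability** is the problem whether $\Gamma\vdash B$, for finite $\Gamma$. **Validity** is the case $\Gamma=\emptyset$. We say that $\mathcal N$ *contains conjunction* if some operator $\wedge$ has exactly the usual rules. Hardness refers to polynomial-time many-one reductions.

A set $a\subseteq[n]$ *satisfies* $X\Rightarrow q$ if $X\subseteq a$ implies $q\in a$. It satisfies $(Y;Z_1,\dots,Z_h)$ if $Y\subseteq a$ implies $Z_j\subseteq a$ for some $j$. A family satisfies a clause if all its members do. Define

$$M_\rho=\{a: a\text{ satisfies all clauses of }\rho\},\qquad V_c=\bigcup_{\rho\text{ a }c\text{-introduction}}M_\rho,$$

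$$R_c=\{a: a\text{ satisfies all }c\text{-eliminations}\}.$$

Each $M_\rho$ is a *closure system*: it contains $[n]$ and is closed under intersections. A family of subsets of $[n]$ is *good* for $c$ if it is included in $M_\rho$ for some $c$-introduction $\rho$, and *bad* otherwise. Goodness is preserved by passing to a subfamily and by passing to the generated closure system. We call $M_\rho$ *maximal* if it is a maximal good family. We abbreviate $a\cup\{q\}$ to $a+q$, and $K\cup\{a\}$ to $K+a$.

**Lemma 1 (Coherence).** *If $\mathcal N$ has the sub-formula property, then $V_c\subseteq R_c$ for every $c$.*

*Proof of Lemma.* Suppose $a\in M_\rho$ violates $(Y;Z_1,\dots,Z_h)$. Take distinct variables $p,p'$, and let $A_i$ be $p$ for $i\in a$ and $p'$ otherwise. A premise of $\rho$ either concludes $p$, or concludes $p'$ and discharges $p'$. So $p\vdash c(\vec A)$. The minor premises of the elimination are all $p$, and each $A_{Z_j}$ contains $p'$. Hence $p\vdash p'$, which has no derivation consisting of variables only. Q.E.D.

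From now on $V_c\subseteq R_c$ is assumed. The letter $\mathcal S$ denotes a finite set of formulas, closed under sub-formulas, that contains the formulas under discussion.

**Definition 2 (Models).** An *$\mathcal S$-model* is a finite non-empty poset of worlds, with a set of formulas of $\mathcal S$ declared true at each world. Truth persists upwards. The *trace* of $c(\vec A)$ at $w$ is $\{i:A_i\text{ is true at }w\}$. For each $c(\vec A)\in\mathcal S$ we require:

- **(El)** if $c(\vec A)$ is true at $w$, its trace at $w$ is in $R_c$;
- **(In)** if its traces at the worlds $u\geq w$ form a good family, it is true at $w$.

Non-empty upper parts and disjoint unions of models are models. A model can be extended to a larger $\mathcal S$ one formula at a time. A new variable may take any persistent value. A new compound formula may take its *least value*, being true exactly where (In) demands; coherence then gives (El). It may also take any larger persistent value that respects (El).

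**Lemma 2.** *The following are equivalent: (i) $\Gamma\vdash B$; (ii) $B$ has a derivation from $\Gamma$ inside $\mathcal S$; (iii) in every $\mathcal S$-model, $B$ is true wherever $\Gamma$ is.*

*Proof of Lemma.* Clearly (ii) implies (i). To get (iii) from (i), extend the model to all formulas of the derivation and use induction on the derivation. Introductions are sound by (In), and eliminations by (El).

Suppose (ii) fails, and write $\vdash_{\mathcal S}$ for derivability inside $\mathcal S$. Take as worlds the sets $w\subseteq\mathcal S$ that, for some $C\in\mathcal S$, are maximal with $w\nvdash_{\mathcal S}C$. Order them by inclusion and let truth be membership. Worlds are closed under $\vdash_{\mathcal S}$, and some world includes $\Gamma$ and omits $B$.

If $c(\vec A)\in w$ had a trace violating $(Y;Z_1,\dots,Z_h)$, maximality would give $w,A_{Z_j}\vdash_{\mathcal S}C$ for all $j$, and hence $w\vdash_{\mathcal S}C$. This proves (El). If $c(\vec A)\notin w$, then each $\rho$ has a clause $X\Rightarrow q$ with $w,A_X\nvdash_{\mathcal S}A_q$. So some world above $w$ has its trace outside $M_\rho$. This proves (In). Q.E.D.

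Thus coherence is equivalent to the sub-formula property. We now introduce the conditions that govern complexity.

**Definition 3 (Squares).** A *square* for $c$ is a tuple $(K,a,b,q)$ such that $a,b\notin K$ are distinct, $q\notin a\cup b$, both $a+q$ and $b+q$ are in $K$, and $K$, $K+a$, $K+b$ are closure systems. It is

- *existential* if $K+a$ and $K+b$ are good and $K+a+b$ is bad;
- *universal* if $K$ is good and $K+a$ and $K+b$ are bad.

**Definition 4 (Conditions on $\mathcal N$).**

- **(Dis)**, discharge: some maximal $M_\rho$ is not upward closed.
- **(Det)**, detachment: for some $c$ there are $a\subset b\subset d$ with $a,d\in R_c$ and $b\notin R_c$.
- **(Cas)**, cases: for some $c$ there are $a,b\in R_c$ with $a\cap b\notin R_c$.
- **(Two)**: some operator has two different maximal families $M_\rho$.
- **(Con)**, conflict: some $R_c$ is not upward closed and, in addition, (Cas) holds or some $V_{c'}$ is not upward closed.
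- **(Ex)**: there is an existential square.
- **(Uni)**: (Cas) holds or there is a universal square.

Each condition is a finite check on the rules. For example, $\to$-introduction gives (Dis), modus ponens gives (Det), and the rules of $\vee$ give (Cas) and (Two).

Clearly (Ex) implies (Two). In any square, $a\cap b=a\cap(b+q)$ lies in $K+a$, and symmetrically in $K+b$, so $a\cap b\in K$. If (Dis) fails, the goodness of a closure system depends only on its least member. Hence, *without (Dis), there are no existential or universal squares, and every $V_c$ is upward closed.*

## 3 Deciding derivability in $\mathcal N$

We first extend the upper bound of [6] to our format.

**Proposition 1.** *Derivability is in PSPACE.*

*Proof of Proposition.* Let $\mathcal S$ be the set of sub-formulas of the input. To compute the $\vdash_{\mathcal S}$-closure of a set $\Delta$, repeatedly add to $\Delta$ the conclusion of a rule instance inside $\mathcal S$ whose premises are all verified. A premise $C$ discharging $\Theta$ is verified by testing $C\in\Delta$ if $\Theta\subseteq\Delta$, and otherwise by a recursive call on $\Delta\cup\Theta$.

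The recursion has depth at most $|\mathcal S|$, and everything added is derivable. If the final $\Delta$ were not closed, take a smallest derivation from it of a formula of $\mathcal S\setminus\Delta$. All premises of its last rule would be verified, a contradiction. Q.E.D.

A set of formulas is *consistent* if it is true at some world of some model. Passing to a maximal world, we may take a model with one world. Such a model is a truth assignment on $\mathcal S$ in which a true $c(\vec A)$ has its trace in $R_c$, and a trace in $V_c$ makes $c(\vec A)$ true.

**Lemma 3.** *(a) Consistency is in NP, and in P if (Con) fails. (b) If (Dis) fails, Derivability is in coNP, and in P if (Cas) also fails.*

*Proof of Lemma.* One-world models can be guessed and checked. If (Cas) fails and every $V_c$ is upward closed, the conditions on them are expressed by polynomially many Horn clauses. If every $R_c$ is upward closed, there is a greatest one-world model: make all variables true, and make $c(\vec A)$ true exactly when its trace is in $R_c$. This proves (a).

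Without (Dis), a trace in $V_c$ lies in an upward closed $M_\rho$, which then contains all the traces above it. So each world is by itself a one-world model, and (b) follows in the same way. Q.E.D.

Call $T\subseteq\mathcal S$ *saturated* if, for each $c(\vec A)\in T$, the set $\{i:A_i\in T\}$ includes a member of $R_c$. The set of formulas true at a world is saturated and consistent, and so is any set of variables.

For a given $c(\vec A)$, let $\operatorname{Tr}(T)$ be the family of its traces at all worlds, in all models, where $T$ is true. By Lemma 2,

$$\operatorname{Tr}(T)\text{ satisfies }X\Rightarrow q\quad\text{iff}\quad T,A_X\vdash A_q .$$

**Lemma 4.** *Let $T$ be saturated, and suppose that (Det) fails or $T=\emptyset$.*

*(a) If $T$ is true throughout a model $W$, one can add a root below $W$ at which $T$ is true, and at which a formula outside $T$ is true only if it is compound and its traces in $W$ form a good family.*

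*(b) If $T$ is consistent and $B\notin T$, then $T\vdash B$ iff $B$ is compound and $\operatorname{Tr}(T)$ is good for $B$.*

*Proof of Lemma.* (a) By recursion on length, declare true at the root the members of $T$, and the compound formulas whose traces at the root and in $W$ together form a good family. Persistence and (In) are immediate. For formulas outside $T$, coherence gives (El). For $c(\vec A)\in T$, the trace at the root includes a member of $R_c$, by saturation. It is included in a trace from $W$, which is in $R_c$. Since (Det) fails, it is in $R_c$ too.

(b) If $\operatorname{Tr}(T)\subseteq M_\rho$, the premises of $\rho$ are derivable from $T$. For the converse, apply (a) to a disjoint union of models of $T$ that, when $B$ is compound, realizes all of $\operatorname{Tr}(T)$. Q.E.D.

Lemma 4 gives a recursion on the goal. It may visit one argument under several different sets of assumptions, and so take exponential time. The next lemma says when one visit to a chosen argument suffices. Fix $c$ and $q$. Call a clause *heavy* if its head is $q$, and *light* otherwise.

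**Lemma 5.** *Let $K$ be a closure system on $[n]$.*

*(a) If there is no universal square and $K$ is good, then $K$ satisfies a set $\mathcal C$ of clauses, at most one of them heavy, such that the family of all sets satisfying $\mathcal C$ is good.*

*(b) If there is no existential square and $K$ is bad, then there is a set $\mathcal C$ of at most one heavy clause, violated by $K$, with the following property. Every closure system that satisfies the same light clauses as $K$ and violates each member of $\mathcal C$ is bad.*

*(c) If there is no square of either kind, then, among closure systems satisfying the same light clauses as $K$, goodness is constant or is equivalent to the satisfaction of one heavy clause.*

*Proof of Lemma.* Let $L$ be the family of sets satisfying all light clauses that $K$ satisfies. Then $a\in L$ iff the least member of $K$ including $a$ is included in $a+q$. Equivalently, $a\in K$ or $a+q\in K$.

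Call a set *free* if it omits $q$. Let $\mathcal P$ consist of the free $a\in L$ such that $a'+q\in L$ for every free $a'\in L$ with $a'\supseteq a$. Order $\mathcal P$ by inclusion. Both $L$ and $\mathcal P$ depend only on the light clauses of $K$.

First, $L\setminus K$ is an upper set of $\mathcal P$. Indeed, let $a\in L\setminus K$, so that $a$ is free and $a+q\in K$. A free $a'\supseteq a$ cannot be in $K$, because $a=a'\cap(a+q)$. So if such an $a'$ is in $L$, then $a'\in L\setminus K$ and $a'+q\in K\subseteq L$.

Conversely, let $E$ be any upper set of $\mathcal P$. A free member of $L$ that includes a member of $E$ is in $E$. Hence $L\setminus E$ is a closure system, and for $a\in\mathcal P$ it satisfies $a\Rightarrow q$ iff $a\in E$. If $a,b$ are distinct minimal members of $E$, then $(L\setminus E,a,b,q)$ is a square. Call $E$ *positive* if $L\setminus E$ is good. This property is monotone in $E$.

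(a) Take a minimal positive $E\subseteq L\setminus K$. Two minimal members of $E$ would give a universal square. So $E$ is empty or has a least member $a$. Let $\mathcal C$ consist of the light clauses satisfied by $K$, together with $a\Rightarrow q$ in the second case. The sets satisfying $\mathcal C$ form exactly $L\setminus E$.

(b) Take a maximal non-positive $E\supseteq L\setminus K$. Two maximal members $a,b$ of $\mathcal P\setminus E$ would be minimal in the upper set $E\cup\{a,b\}$, and would give an existential square. If $E=\mathcal P$, take $\mathcal C=\emptyset$. Otherwise $\mathcal P\setminus E$ has a greatest member $b$. Every upper set omitting $b$ is included in $E$, so $\mathcal C=\{b\Rightarrow q\}$ works.

(c) Suppose positivity is not constant. The preceding arguments give members $a_i$ and $b_j$ of $\mathcal P$ such that $E$ is positive iff it contains some $a_i$, and also iff it contains every $b_j$. The upper set generated by the $b_j$ is positive, so $a_i\supseteq b_j$ for some $i,j$. The upper set generated by this $a_i$ is positive, so $b_j\supseteq a_i$. Thus $a_i=b_j$, and $E$ is positive iff $a_i\in E$. Q.E.D.

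**Proposition 2.** *Suppose (Det) fails.*

*(a) If (Uni) fails, Derivability is in $\Sigma_2^p$. It is in NP if (Con) also fails, and in P if both (Con) and (Ex) also fail.*

*(b) If (Ex) fails, Derivability is in coNP.*

*(c) If (Two) fails and every $R_c$ is upward closed, Derivability is in P.*

*Proof of Proposition.* Let $k=2^N$, where $N$ bounds the arities, so that each head has at most $k$ clauses. For a goal $B=c(\vec A)$ of positive arity, choose $q$ with $A_q$ longest. Put $h=|A_q|$ and $l=\sum_{i\ne q}|A_i|$. Then

$$|B|^k=(1+h+l)^k\ \ge\ 1+h^k+kh^{k-1}l\ \ge\ 1+|A_q|^k+k\sum_{i\neq q}|A_i|^k. \tag{1}$$

(a) Since (Cas) fails, each non-empty $R_c$ has a least member $m_c$. To decide $\Delta\vdash B$, first accept if $\Delta$ is inconsistent. Otherwise close $\Delta$ under passing from $c(\vec A)$ to $A_i$, for $i\in m_c$. The result $T$ is saturated, and is true at the same worlds as $\Delta$. Accept if $B\in T$. Variables and nullary operators are now settled by Lemma 4(b).

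In the remaining case, let $K$ be the closure system generated by $\operatorname{Tr}(T)$. We must decide whether $K$ is good. Guess a set $\mathcal C$ as in Lemma 5(a), and verify $T,A_X\vdash A_i$ recursively for each of its clauses $X\Rightarrow i$. By (1) there are at most $|B|^k$ calls. This is an NP procedure with an oracle for consistency, and Lemma 3(a) gives the first two bounds.

If (Ex) fails, no guessing is needed. Decide all light clauses recursively. By Lemma 5(c), a fixed finite table then gives the answer or names one heavy clause to decide. Again (1) bounds the number of calls.

(b) We show by induction on $B$ that, if $\Delta\nvdash B$, there is an $\mathcal S$-model with at most $2|B|^k$ worlds in which $\Delta$ is true everywhere and $B$ is false somewhere. Such a model can be guessed and checked.

Let $T$ be the set of formulas true at a world where $\Delta$ is true and $B$ is false. If $B$ is a variable or a nullary operator, apply Lemma 4(a) to a one-world model of $T$. Otherwise the closure system $K$ generated by $\operatorname{Tr}(T)$ is bad.

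Form the disjoint union $W$ of a one-world model of $T$ and of inductively given models for $T,A_X\nvdash A_i$. Here $X\Rightarrow i$ ranges over the light clauses violated by $K$ and over the set $\mathcal C$ of Lemma 5(b). The traces in $W$ generate a closure system included in $K$. It satisfies the same light clauses as $K$ and violates each member of $\mathcal C$, so it is bad. Add a root by Lemma 4(a). Then $B$ is false at the root, and (1) bounds the size.

(c) Saturated sets are closed under unions. They are consistent, being true in the greatest one-world model. Each operator that has introductions has one, $\rho_c$, with $M_{\rho_c}$ greatest.

By repeated use of Lemma 4(b), $\Gamma\nvdash B$ iff there are a path $B=B_0,\dots,B_r$ in the syntax tree of $B$ and saturated sets $T_0\subseteq\dots\subseteq T_r$ such that:

- $\Gamma\subseteq T_0$, and $B_j\notin T_j$ for all $j$;
- $B_r$ is a variable, or its main operator has no introduction;
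- if $j<r$ and $B_j=c(\vec A)$, then $B_{j+1}=A_i$ and $A_X\subseteq T_{j+1}$ for some clause $X\Rightarrow i$ of $\rho_c$.

For a given path, we may take $T_j$ to be the largest saturated subset of $\mathcal S\setminus\{B_j,\dots,B_r\}$. It is computed by repeatedly deleting formulas that violate saturation. There are at most $|B|$ paths. Q.E.D.

## 4 Translating quantified Boolean formulas into $\mathcal N$

Let $\Phi=Q_1x_1\dots Q_rx_r\Psi$. Unless stated otherwise, $\Psi$ is a disjunction of terms with three literals each. Deciding the truth of $\Phi$ is PSPACE-complete. It is $\Sigma_2^p$-complete for prefixes $\exists^*\forall^*$ and coNP-complete for prefixes $\forall^*$. For prefixes $\exists^*$ and $\Psi$ in conjunctive normal form it is NP-complete. See [13].

A *position* of length $j$ is a sequence of literals, one for each of $x_1,\dots,x_j$. It is *winning* if the rest of $\Phi$ is true under it, and *losing* otherwise. If $\Phi$ is false, let $\Lambda$ be the tree of positions all of whose initial segments are losing, ordered by extension. A node of length $j-1<r$ has a child, and has both children if $Q_j=\exists$. No node includes a term of $\Psi$.

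### 4.1 Using detachment

Assume (Det), witnessed by $c$ and $a\subset b\subset d$. Choose $d=[n]$ if $[n]\in R_c$. Fix variables $t$ and $f$. Let $e(F,G)$ be $c(\vec A)$, where $A_i$ is $t$, $F$, $G$ or $f$ according as $i$ lies in $a$, $b\setminus a$, $d\setminus b$ or $[n]\setminus d$.

Let $\Gamma_0$ contain $t$ and, if $d\neq[n]$, the formula with main operator $c$ that has $t$ at the places in $a$ and $f$ elsewhere. The latter formula forces $f$ to be false, since then $[n]\notin R_c$. So wherever $\Gamma_0$ is true, (El) gives modus ponens for $e$.

Put $b'=a\cup(d\setminus b)$. With $t$ true and $f$ false, the trace of $e(F,G)$ is $a$, $b$, $b'$ or $d$, according as neither argument, only $F$, only $G$, or both are true. Reading $\to$, $\wedge$ and $\leftrightarrow$ as in Kripke semantics, (El) and (In) leave three cases.

1. $b'\in R_c$. A new formula $e(F,G)$ may be given the value of $F\to G$.
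2. $b'\notin R_c$ and $a\notin V_c$. It may be given any persistent value between $F\wedge G$ and $F\leftrightarrow G$.
3. $b'\notin R_c$ and $a\in V_c$. Then $d=[n]$, and $e(F,G)$ has the value of $F\leftrightarrow G$ in every model where $t$ is true throughout. In this case (Dis) holds.

In the first two cases we can simulate Horn clauses. A Horn clause *holds* at a world if its head is true there whenever its body is.

**Lemma 6.** *Assume case 1 or 2, and that $t,f\notin\mathcal S$. Let $\Delta\subseteq\mathcal S$, and let $\mathcal H$ be a finite set of Horn clauses $F_1,\dots,F_s\to y$ over $\mathcal S$, with $s\geq1$ and $y$ a variable. One can compute in polynomial time a set $\Gamma$ such that:*

- *$\Delta$ and $\mathcal H$ hold wherever $\Gamma$ is true;*
- *every $\mathcal S$-model throughout which $\Delta$ and $\mathcal H$ hold extends to a model throughout which $\Gamma$ is true.*

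*Proof of Lemma.* Split each clause into the clauses $F_i,v_{i-1}\to v_i$, where $v_0=t$, $v_s=y$, and the other $v_i$ are fresh. Let $\Gamma$ consist of $\Gamma_0$, $\Delta$ and, for each resulting clause $F,u\to v$, the formula

$$e(F,e(u,e(F,e(u,v)))).$$

The first assertion follows by modus ponens.

For the second, make $t$ true and $f$ false everywhere. Make each fresh $v_i$ true exactly where $F_1,\dots,F_i$ are, so that the split clauses hold. The compound member of $\Gamma_0$, if present, has trace $a$ and may be declared true.

The four displayed $e$-formulas lie outside $\mathcal S$, since they contain $u$. They lie outside $\Gamma_0$, since they contain $v$. Each determines its arguments and its depth of nesting in the second argument, so the following assignments do not clash.

In case 1, read $e$ as $\to$. In case 2, give the four formulas, from the inside out, the values of

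$$u\wedge v,\qquad F\wedge u\wedge v,\qquad F,\qquad\text{truth}.$$

The third value is permitted because $u$ and $F\wedge u\wedge v$ agree wherever $F$ is true. The fourth is permitted because its two arguments have the same value. Q.E.D.

**Proposition 3.** *Assume (Det).*

*(a) If (Cas) holds and (Dis) fails, Derivability is coNP-hard.*

*(b) If (Dis) holds, Derivability is PSPACE-hard, already for instances $\Gamma\vdash g$ where $g$ is a variable and $\Gamma\cup\{g\}$ is consistent.*

*Proof of Proposition.* Take a variable $p_\ell$ for each literal $\ell$. Since $e$ is now fixed, we reuse the letters $c,n,a,b,d$.

(a) Case 3 is excluded, so Lemma 6 applies. Let $a,b\in R_c$ with $a\cap b\notin R_c$. For each $x_j$ take fresh variables $\vec z^{\,j}$. Put into $\Delta$ the formula $c(\vec z^{\,j})$ and the $z^j_i$ with $i\in a\cap b$. Use the clauses

$$z^j_i\to p_{x_j}\ \ (i\in a\setminus b),\qquad z^j_i\to p_{\neg x_j}\ \ (i\notin a),\qquad p_{\ell_1},p_{\ell_2},p_{\ell_3}\to g,$$

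the last for each term $\ell_1\ell_2\ell_3$ of $\Psi$.

The trace of $c(\vec z^{\,j})$ must properly include $a\cap b$, so $p_{x_j}$ or $p_{\neg x_j}$ is true. Thus $\Gamma\vdash g$ if $\Psi$ is a tautology. A falsifying assignment gives a one-world countermodel, using trace $a$ for true $x_j$ and trace $b$ for false $x_j$.

(b) *Cases 1 and 2.* Let $M=M_\rho$ be maximal for $c$ and not upward closed. Let $m$ be its least member, and choose $b\supseteq m$ outside $M$. Take variables $g=g_0,g_1,\dots,g_r$. For each literal $\ell$ take fresh variables $\vec z^{\,\ell}$ and put $C_\ell=c(\vec z^{\,\ell})$. Let $\Delta$ consist of all $z^\ell_i$ with $i\in m$. For each $j$ and each literal $\ell$ of $x_j$, use the clauses:

- (H1) $z^\ell_i\to p_\ell$, for $i\notin m$;
- (H2) $g_j,z^\ell_X\to z^\ell_q$, for $X\Rightarrow q$ in $\rho$;
- (H3) $C_\ell\to g_{j-1}$ if $Q_j=\exists$, and $C_{x_j},C_{\neg x_j}\to g_{j-1}$ if $Q_j=\forall$;
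- (H4) $p_{\ell_1},p_{\ell_2},p_{\ell_3}\to g_r$, for each term of $\Psi$.

Consider a model throughout which these clauses and $\Delta$ hold. We claim that, for a winning $s$ of length $j$, the variable $g_j$ is true wherever all $p_\ell$ with $\ell\in s$ are. For $j=r$ this is (H4).

For the downward induction step, let $s\ell$ be winning of length $j$, and let the variables for $s$ be true at $w$. At any $u\geq w$, either the trace of $C_\ell$ is $m$, or $p_\ell$ is true by (H1). In the second case $g_j$ is true by induction, and the trace is in $M$ by (H2). So (In) makes $C_\ell$ true at $w$, and (H3) completes the step. Hence $\Gamma\vdash g$ if $\Phi$ is true.

If $\Phi$ is false, build a model on $\Lambda$. At a node $s$ of length $j$:

- $g_i$ is true iff $i<j$, and $p_\ell$ is true iff $\ell\in s$;
- the trace of $C_\ell$ is $m$ if $\ell\notin s$, is $b$ if $\ell$ is the last literal of $s$, and is $[n]$ otherwise.

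For each node $s$, literal $\ell\notin s$ and $d\in M$, add a maximal world immediately above $s$. There $C_\ell$ has trace $d$, and all variables outside $\vec z^{\,\ell}$ are true. Give each $C_\ell$ its least value.

If $s\ell$ is a node, the traces of $C_\ell$ above $s$ include $M+b$, which is bad by maximality. So $C_\ell$ is false at $s$ and below it.

The set $\Delta$ is true everywhere, and all clauses hold at the added worlds. At a node of length $j$, (H1) and (H4) are immediate. For (H2), the only trace outside $M$ belongs to the last literal, and $g_j$ is false. An instance of (H3) with index $i\le j$ has a true head. One with index $i>j$ has a false body, as we see by extending the node to length $i-1$ and looking at the children. Since $g$ is false at the root, $\Gamma\nvdash g$.

Finally, the one-world $\mathcal S$-model with all variables true shows, by Lemma 6, that $\Gamma\cup\{g\}$ is consistent.

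*Case 3.* We put $t$ into $\Gamma$, work in models where $t$ is true throughout, and write $\leftrightarrow$ for $e$. Call $F$ *live* at $w$ if it is true at every $u>w$. Call it *critical* at $w$ if it is live and false there. By finiteness, a formula is true everywhere iff it is nowhere critical. Likewise, it is not live at $w$ iff it is critical at some $u>w$. Define

$$F*G=(F\leftrightarrow G)\leftrightarrow G,\qquad F\circ G=(F*G)\leftrightarrow F.$$

At any world:

- (i) $F\leftrightarrow G$ is critical iff $F$ and $G$ are live and exactly one is true;
- (ii) $F*G$ is critical iff $F$ is critical and $G$ is live;
- (iii) $F\circ G$ is critical iff $F$ is critical and $G$ is not live.

For (i), criticality means that $F$ and $G$ agree strictly above the world and differ at it. The true one persists, so both are live. The converse is clear.

For (ii), note that $G$ and $F\leftrightarrow G$ are both live iff $F$ and $G$ are. In that case $F\leftrightarrow G$ differs from $G$ at the world iff $F$ is false. Now apply (i).

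For (iii), $F$ implies $F*G$, so $F*G$ is live whenever $F$ is. By (i), $F\circ G$ is critical iff $F$ is live and exactly one of $F$ and $F*G$ is critical. Now apply (ii).

Take new variables $h_\ell$. Put $H_0=\{g\}$ and $H_j=\{h_{x_j},h_{\neg x_j}\}$. Besides $t$, let $\Gamma$ contain:

- for $u\in H_{j-1}$, both $u*h_{x_j}$ and $u*h_{\neg x_j}$ if $Q_j=\exists$, and $(u*h_{x_j})*h_{\neg x_j}$ if $Q_j=\forall$;
- $h_\ell\circ p_\ell$, for each literal $\ell$;
- $((u*p_{\ell_1})*p_{\ell_2})*p_{\ell_3}$, for $u\in H_r$ and each term of $\Psi$.

These formulas have bounded length, and are all true when all variables are. For a position $s$, let $h_s$ be $g$ if $s$ is empty, and $h_\ell$ if $s$ ends in $\ell$.

Suppose $\Gamma$ is true throughout a model. We claim that $s$ is losing if, at some world $w$, the variable $h_s$ is critical and all $p_\ell$ with $\ell\in s$ are live. For length $r$ this follows from (ii) and the third group.

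For length $j-1<r$, the first group gives a world above $w$ at which $h_\ell$ is critical. It does so for both literals $\ell$ of $x_j$ if $Q_j=\exists$, and for at least one if $Q_j=\forall$. At that world $p_\ell$ is live, by (iii) and the second group, and the earlier variables remain live. By downward induction $s\ell$ is losing, which proves the claim. Hence $\Gamma\nvdash g$ implies that $\Phi$ is false.

Conversely, if $\Phi$ is false, take $\Lambda$ with one extra world above each leaf. Make $p_\ell$ true at a node $s$ iff $\ell\in s$, and copy these values from each leaf to its extra world. Make $u\in\bigcup_jH_j$ false exactly at the initial segments of nodes $s$ with $h_s=u$. Then $u$ is critical exactly at those nodes $s$.

For $s$ of length $j-1$ and a literal $\ell$ of $x_j$, the variable $h_\ell$ is not live at $s$ iff $s\ell$ is a node. At a leaf $s$, the variable $p_\ell$ is live iff $\ell\in s$. By (ii) and (iii), no member of $\Gamma$ is critical anywhere, while $g$ is false at the root. Q.E.D.

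### 4.2 Using conjunction

Assume that $\mathcal N$ contains conjunction, which has its usual meaning in every model. Let $\top$ be a fixed theorem if there is one. Otherwise let $\top$ be a variable that is tacitly included among the assumptions of every judgement. Empty conjunctions are $\top$, and all new variables are chosen outside $\top$.

For an operator $c$, we write

$$\langle K;\ a_1:F_1,\dots,a_s:F_s\rangle$$

for the following formula $c(\vec A)$. Label each $d\in K$ by a fresh variable $z_d$, and label each $a_j$ by $F_j$. Let $A_i$ be the conjunction of the labels of those listed sets that omit $i$. Then:

> The trace at a world is the intersection of the listed sets whose labels are false there.

The empty intersection is $[n]$. In any given model, the $z_d$ can be assigned arbitrary constant values. A label of $[n]\setminus\{q\}$ occurs only once in the formula.

**Lemma 7.** *Under (Cas) there is a formula $O(F,F')$ that is true only where $F$ or $F'$ is true. Moreover, any model throughout which $F$ is true, or throughout which $F'$ is true, extends to one throughout which $O(F,F')$ is true. In particular,*

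$$\Gamma,O(F,F')\vdash G\quad\text{iff}\quad\Gamma,F\vdash G\ \text{ and }\ \Gamma,F'\vdash G.$$

*The auxiliary variables of $O$ are taken fresh for the model and for $\Gamma,G$.*

*Proof of Lemma.* Let $a,b\in R_c$ with $a\cap b\notin R_c$. Put $O(F,F')=\langle\emptyset;\ b:F\wedge y,\ a:F'\wedge y'\rangle$, with $y,y'$ fresh. If both labels are false, (El) makes the formula false. If $F$ is true throughout, make $y$ true and $y'$ false. The trace is then constantly $a$, and the formula may be declared true. The other case is symmetric. Q.E.D.

**Lemma 8.** *Let $T$ be a finite set of variables, and suppose that (Det) fails or $T=\emptyset$. There are constructions with the following properties, their auxiliary variables being taken outside $T$ and the arguments.*

*(a) Under (Dis): $T,H\vdash G$ implies $T\vdash H\triangleright G$. The converse holds if $T,H,G$ is consistent.*

*(b) Let $T,F,F',G$ be consistent. Under (Ex),*

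$$T\vdash\exists(F,F',G)\quad\text{iff}\quad T,F\vdash G\ \text{ or }\ T,F'\vdash G.$$

*Under (Dis) and (Uni),*

$$T\vdash\forall(F,F',G)\quad\text{iff}\quad T,F\vdash G\ \text{ and }\ T,F'\vdash G.$$

*(c) Under (Two): $T\vdash F\sqcup F'$ if $T\vdash F$ or $T\vdash F'$. On the other hand, $T\nvdash F\sqcup F'$ if $T,F\nvdash F'$ and $T,F'\nvdash F$ and $T,F,F'$ is consistent.*

*The constructions in (a) and (b) use only one copy of $G$.*

*Proof of Lemma.* By Lemma 4(b), it suffices in each case to decide whether $\operatorname{Tr}(T)$ is good.

(a) Let $M$ be maximal and not upward closed, with least member $m$. Choose a maximal set $a\supseteq m$ outside $M$, and choose $q\notin a$. Then $a+q\in M$. Put

$$H\triangleright G=\langle M;\ m:H,\ [n]\setminus\{q\}:G\rangle.$$

Where $G$ is true, the trace is in $M$. Where $H$ is false, it is $m$. So $T,H\vdash G$ gives $\operatorname{Tr}(T)\subseteq M$.

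Suppose instead that $T,H\nvdash G$ and $T,H,G$ is consistent. At a world where $T,H,G$ are true, making $z_d$ the only false auxiliary variable realizes any $d\in M$. At a world where $T,H$ are true and $G$ is false, doing so with $z_{a+q}$ realizes $a$. Thus $\operatorname{Tr}(T)\supseteq M+a$, which is bad.

(b) Given a square $(K,a,b,q)$, consider

$$\langle K;\ a+q:F',\ b+q:F,\ [n]\setminus\{q\}:G\rangle.$$

At a given world, let $d\in K$ be the intersection of the falsely labelled sets, leaving out the last listed set. If $G$ is true, the trace is $d$. If $G$ and $F'$ are false, then $d\subseteq a+q$, and the trace is $d\cap a\in K+a$. If $G$ and $F$ are false, the trace is likewise in $K+b$. Consequently

$$T,F\vdash G\ \Longrightarrow\ \operatorname{Tr}(T)\subseteq K+b,\qquad T,F'\vdash G\ \Longrightarrow\ \operatorname{Tr}(T)\subseteq K+a.$$

By consistency, $K\subseteq\operatorname{Tr}(T)$, as in (a). If $T,F\nvdash G$, take a world witnessing this and make $z_{a+q}$ the only false auxiliary variable. The trace is $a$, whatever the value of $F'$. Symmetrically, $T,F'\nvdash G$ gives $b\in\operatorname{Tr}(T)$.

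So an existential square yields $\exists(F,F',G)$, and a universal square yields $\forall(F,F',G)$. If (Uni) holds through (Cas), take $\forall(F,F',G)=O(F,F')\triangleright G$ and use (a) and Lemma 7.

(c) The union of two different maximal families is bad. Take a minimal bad subfamily of it. Each of its members forms a good singleton, so it has the form $K+a+b$, with $a,b\notin K$ distinct and with $K+a$ and $K+b$ good. Put $F\sqcup F'=\langle K;\ a:F,\ b:F'\rangle$.

If $T\vdash F$, all traces lie in the closure system generated by $K+b$, which is good. The case $T\vdash F'$ is symmetric. Under the negative hypotheses, we realize $a$ and $b$ with all $z_d$ true, and each $d\in K$ as in (a). Q.E.D.

**Proposition 4.** *Suppose $\mathcal N$ contains conjunction and (Det) fails. Then Derivability is*

*(a) NP-hard under (Ex);*

*(b) PSPACE-hard under (Ex) and (Uni);*

*(c) coNP-hard under (Uni) and (Two);*

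*(d) coNP-hard under (Con);*

*(e) $\Sigma_2^p$-hard under (Ex) and (Con).*

*If (Dis) holds and $\mathcal N$ has a theorem, the same bounds hold for Validity.*

*Proof of Proposition.* Each reduction associates with a literal $\ell$ a conjunction $F_\ell$ of variables. Let $T_s$ be the set of variables in the conjunctions for the literals of $s$. Say that $G$ *represents level $j$* if:

- for all positions $s$ of length $j$, we have $T_s\vdash G$ iff $s$ is winning; and
- $G$ is derivable from some set of variables.

The second requirement makes $G$ consistent with any set of variables. Hence, by Lemma 8(b), if $G$ represents level $j$ and the construction for $Q_j$ is available, then $Q_j(F_{x_j},F_{\neg x_j},G)$ represents level $j-1$. Only one copy of $G$ is used, so iteration takes polynomial time. A formula representing level $0$ is derivable from $\top$ iff $\Phi$ is true.

*Parts (a)–(c).* Here (Two) holds. Write $\Psi$, in either normal form, as a tree of binary conjunctions and disjunctions of logarithmic depth. Replace each occurrence of a literal by its own variable, and each disjunction by $\sqcup$. The result $\Psi^\circ$ has polynomial length. Let $F_\ell$ be the conjunction of the variables that replace $\ell$.

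For any set $T$ of these occurrence variables, the translation of a subtree is derivable from $T$ iff the subtree evaluates to true when exactly the occurrences in $T$ are true. We argue by induction. The only non-immediate step concerns $F\sqcup F'$ with both $F$ and $F'$ underivable.

Take a countermodel to $T\vdash F$ on the sub-formulas of $T,F,\top$, with $T$ true throughout. Extend it by making all new variables true. Each occurrence variable of $F'$ is in $T$ or is new, so $F'$ is true by the induction hypothesis. Thus $T,F'\nvdash F$, and symmetrically $T,F\nvdash F'$. Both formulas follow from variables, so $T,F,F'$ is consistent. Lemma 8(c) now gives $T\nvdash F\sqcup F'$.

So $\Psi^\circ$ represents level $r$. This proves (a), (b), and also (c) when (Dis) holds. If (Dis) fails in (c), then (Cas) holds. By Lemma 7, $\Psi^\circ$ is derivable from the formulas $O(F_{x_j},F_{\neg x_j})$ iff $\Psi$ is a tautology.

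*Parts (d) and (e).* Some $R_c$ is not upward closed. Since (Det) fails, $[n]\notin R_c$, so $c$ has no introduction. Choose $a\in R_c$ and put ${\sim}F=\langle\emptyset;\ a:F\rangle$. In a one-world model, ${\sim}F$ is false if $F$ is true, and may be declared true if $F$ is false.

We need a formula $\operatorname{alt}(y,y')$ that, in one-world models, implies that one of the variables $y,y'$ is true, and can be made true whenever one of them is. Under (Cas), take $O(y,y')$. Otherwise there are $c'$ and $a'\subset b'$ with $a'\in V_{c'}$ and $b'\notin V_{c'}$. Take a fresh $f$ and, using $c'$ for $N$, put

$$N(y)=\langle\emptyset;\ a':y,\ b':f\rangle,\qquad \operatorname{alt}(y,y')={\sim}f\wedge{\sim}\big(N(y)\wedge N(y')\big).$$

Let $f$ be false. If $y$ is false, $N(y)$ has trace $a'$ and must be true. If $y$ is true, $N(y)$ has trace $b'$ and its least value is false. This gives both required properties.

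Let $\Phi$ have prefix $\exists^j\forall^{r-j}$, and let $F_\ell$ be a variable $p_\ell$. Let $H$ be the conjunction of the formulas $\operatorname{alt}(p_{x_i},p_{\neg x_i})$ for $i>j$, and of the formulas ${\sim}(p_{\ell_1}\wedge p_{\ell_2}\wedge p_{\ell_3})$ for the terms of $\Psi$.

For $s$ of length $j$, the set $T_s,H$ is consistent iff $s$ is losing. Indeed, the true $p_\ell$ in a one-world model include a full assignment that extends $s$, and they include no term. Conversely, a falsifying assignment gives a model by the choices above. The formulas declared true are not nested in one another, so these choices are compatible.

For a new variable $g$, it follows that $T_s,H\vdash g$ iff $s$ is winning. Taking $j=0$ proves (d). If $T_s,H$ is consistent, so is $T_s,H,g$. Under (Dis), Lemma 8(a) therefore shows that $H\triangleright g$, which is derivable from $g$, represents level $j$. This proves (e).

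Under (Dis), every reduction has ended with a formula representing level $0$. This gives the assertion about Validity. Q.E.D.

### 4.3 The classification

**Theorem 1.** *Let $\mathcal N$ be a system, in the sense of Definition 1, with the sub-formula property. Suppose that it contains conjunction or satisfies (Det). The complexity of Derivability is given by the first line below that applies.*

| | Condition | Derivability |
|---|---|---|
| 1 | (Dis) and (Det), or (Ex) and (Uni) | PSPACE-complete |
| 2 | (Ex) and (Con) | $\Sigma_2^p$-complete |
| 3 | (Ex) | NP-complete |
| 4 | (Con), or (Uni) and (Two) | coNP-complete |
| 5 | otherwise | in P |

*If $\mathcal N$ contains conjunction, the same table applies to Validity when (Dis) holds and $\mathcal N$ has a theorem, and Validity is in P otherwise. There is a theorem iff $\emptyset\in V_c$ for some $c$.*

*Proof of Theorem.* Recall that (Ex) implies (Dis), and that by hypothesis conjunction is present whenever (Det) fails.

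*Line 1* follows from Propositions 1, 3(b) and 4(b).

*In lines 2 and 3*, both (Det) and (Uni) fail. Apply Propositions 2(a), 4(e) and 4(a).

*In line 4*, (Ex) fails. If (Det) fails too, apply Propositions 2(b), 4(c) and 4(d). If (Det) holds, then (Dis) fails, so each alternative of line 4 implies (Cas). Apply Lemma 3(b) and Proposition 3(a).

*In line 5*, (Ex) and (Con) fail. There are three cases.

- (Det) holds. Then (Dis) fails and some $R_c$ is not upward closed. So (Cas) fails, and Lemma 3(b) applies.
- (Det) and (Uni) fail. Then Proposition 2(a) applies.
- (Det) fails and (Uni) holds. Then (Two) fails, so each non-empty $V_c$ is a maximal $M_\rho$. Now (Uni) gives (Cas) or (Dis), and here (Dis) means that some $V_c$ is not upward closed. As (Con) fails, every $R_c$ is upward closed, and Proposition 2(c) applies.

We turn to Validity, which is trivial if there is no theorem. Suppose (Dis) fails. By Lemma 4(b) with $T=\emptyset$, no variable is a theorem, and $c(\vec A)$ is a theorem iff, for the least member $m$ of some maximal $M_\rho$, all $A_i$ with $i\in m$ are theorems. This is a polynomial-time recursion.

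Suppose (Dis) holds and there is a theorem. The upper bounds are inherited from Derivability. Without (Det), Proposition 4 gives the lower bounds. With (Det), Lemma 8(a) turns an instance $\Gamma\vdash g$ of Proposition 3(b) into the equivalent instance $\vdash(\bigwedge\Gamma)\triangleright g$.

Finally, if $\emptyset\in M_\rho$, then $\rho$ proves $c(p,\dots,p)$. Conversely, a shortest theorem $c(\vec A)$ has $\operatorname{Tr}(\emptyset)\subseteq M_\rho$ for some $\rho$. Any index in the least member of $M_\rho$ would give a shorter theorem, so that member is empty. Q.E.D.

**Corollary 1.** *All five lines of Theorem 1 occur among systems containing conjunction.*

*Proof of Corollary.* Conjunction with primal implication falls under line 5, and adding disjunction moves it to line 4. This agrees with [5] and [2].

Let $\delta$ be a ternary operator with no elimination and with the two introductions $\{\{1\}\Rightarrow3\}$ and $\{\{2\}\Rightarrow3\}$. Thus $\delta(A,B,C)$ is inferred from a derivation of $C$ that discharges $A$, or from one that discharges $B$. An existential square for $\delta$ is

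$$K=\{\emptyset,\{3\},\{1,3\},\{2,3\},\{1,2,3\}\},\qquad a=\{1\},\quad b=\{2\},\quad q=3.$$

A universal square requires an introduction with two clauses having the same head. Indeed, if $K\subseteq M_\rho$, then $a$ and $b$ must each violate a clause of $\rho$ with head $q$. If this were the same clause, $a\cap b\in K$ would violate it.

Hence the system for $\wedge$ and $\delta$ falls under line 3. Add a unary operator whose only rule infers anything from $\neg A$ and $A$. Then $R_\neg=\{\emptyset\}$, and $V_\delta$ is not upward closed, so we obtain line 2. Adding ordinary disjunction instead gives line 1, although (Det) fails. All these systems are coherent. Q.E.D.

## 5 A brief discussion on logics with stable rules

Call a system *stable* if, for every $c$ and every $a\in R_c$, the family $\{d\in R_c:d\supseteq a\}$ is good. In a model of a stable system, $c(\vec A)$ is true at $w$ iff all its traces at worlds $u\geq w$ lie in $R_c$. So the rules determine the value of each operator. The usual rules for $\wedge$, $\vee$, $\to$, $\leftrightarrow$ and $\bot$ are stable. For stable systems, Validity can be classified with no assumption on which operators are present.

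**Theorem 2.** *Let $\mathcal N$ be a stable system with the sub-formula property. If $\mathcal N$ has a theorem and some $R_c$ is not upward closed, Validity is PSPACE-complete. Otherwise it is in P.*

*Proof of Theorem.* If every $R_c$ is upward closed, each $M_\rho$ is included in the good family of all supersets of its least member. Then (Dis) fails. The recursion in the proof of Theorem 1, which did not use conjunction, decides Validity.

Suppose there is a theorem, and choose $a\in R_c$ with $b=a+i\notin R_c$. By stability $a$ lies in some maximal $M_\rho$. So $[n]\in R_c$, and both (Dis) and (Det) hold. By Propositions 1 and 3(b), it suffices to reduce $\Gamma\vdash g$ to Validity, where $\Gamma=\{\gamma_1,\dots,\gamma_s\}$ is non-empty.

Define $e(F,G)$ as in Section 4.1, with $d=[n]$ and with a fixed theorem in place of $t$. It contains one copy of $F$. By stability, it means $F\to G$ in all models or means $F\leftrightarrow G$ in all models.

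In the first case, put $F\otimes F'=(F\to(F'\to g))\to g$. Combine the $\gamma_i$ by a balanced tree of $\otimes$, obtaining a formula $H$ of polynomial length. In Kripke semantics, $(F\otimes F')\to g$ is equivalent to $F\to(F'\to g)$. By induction, $H\to g$ is equivalent to $\gamma_1\to(\dots\to(\gamma_s\to g))$. So it is a theorem iff $\Gamma\vdash g$.

In the second case, take a fresh variable $x$ and form

$$(\cdots((x\circ g)*\gamma_1)\cdots)*\gamma_s .$$

This has linear length, since $F*G$ contains one copy of $F$. By (ii) and (iii) of Section 4.1, it is critical at a world iff $x$ is critical, $g$ is not live, and all $\gamma_i$ are live. Such a world has a countermodel to $\Gamma\vdash g$ above it.

Conversely, take a model with $\Gamma$ true throughout and $g$ false somewhere. Add a root by Lemma 4(a) with $T=\emptyset$, and make $x$ false only at the root. The displayed formula is critical there. So it is a theorem iff $\Gamma\vdash g$. Q.E.D.

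**Corollary 2.** *The set of intuitionistic theorems whose only connective is $\leftrightarrow$ is PSPACE-complete.*

*Proof of Corollary.* The usual rules for $\leftrightarrow$ have $M_\rho=R_\leftrightarrow=\{\emptyset,\{1,2\}\}$. They are coherent and stable, their models are the finite intuitionistic Kripke models, and they prove $p\leftrightarrow p$. Apply Theorem 2. Q.E.D.

## 6 Conclusion

For proviso-free systems with the sub-formula property and with conjunction or detachment, the PSPACE bound of [6] resolves into five cases that can be read off the rules. In the presence of detachment there are three: PSPACE-complete, coNP-complete and polynomial. Without detachment, introductions that offer a choice of assumptions also produce NP-complete and $\Sigma_2^p$-complete logics.

### 6.1 Further investigation

The upper bounds of Section 3 need neither conjunction nor detachment. When both are absent we have not proved matching lower bounds, because Section 4.2 uses conjunction to realize arbitrary families of traces. Validity also remains unclassified for general systems that are not stable and lack conjunction. It would be of interest to settle these cases, and to treat eliminations whose minor premises discharge assumptions, as in [1], and modal rules with provisos.
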